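\documentclass[letterpaper,12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\title{A Short Proof of Nearest Neighbor Convergence\\ with Selective Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem*{cor}{Corollary}
\newtheorem{prp}[thm]{Proposition}

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\thmref}[1]{Theorem~\ref{#1}}
\newcommand{\secref}[1]{\S\ref{#1}}
\newcommand{\prpref}[1]{Proposition~\ref{#1}}

\DeclareMathOperator{\supp}{supp}

\begin{document}
\maketitle

\section{Introduction}
\label{sec:intro}

The \emph{nearest neighbor rule} labels a point of a metric space by copying
the label of the closest sample. If the point is surrounded by a ball of its
own class, a single sample in that ball makes the prediction correct forever.
Convergence of the rule is therefore a question of where the samples go.

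Cover and Hart~\cite{cover-hart} treat samples that are independent and
identically distributed (iid). Dasgupta~\cite{dasgupta} considers a learner
that decides which points of a stream to label; the idea that occasional
unselective queries can secure consistency goes back at least to that work.
Dasgupta and So~\cite{dasgupta-so-23,dasgupta-so-24} allow much more general
dependent processes, but they study the rate of mistakes along the sequence
rather than the prediction at a fixed point.

Joseph, Abu Bakr and Lugo~\cite{jal} study \emph{selective sampling}, in which
each sample is the best of a fresh pool of random candidates according to some
heuristic. Their main result is convergence for three heuristics: distance to
the sample set, non-modal count over Voronoi neighbors, and non-modal count
over $K$-nearest neighbors (their Theorems~1, 4 and~7). The last two proofs
pass to the completion of the space, use connectedness to find a boundary point
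of the set of persistent errors, and follow the neighbors of that point through
stability lemmas and a case analysis. We know of no later proof.

This paper replaces all three arguments with a single proof of two paragraphs.
It uses only that a sample belongs to its pool, and so applies to every
heuristic. The samples meet any given set of positive measure and miss any
given null set; we apply the first fact to a ball and the second to its
wrongly labeled part.

The first fact comes from waiting for an entire pool to land in the set, and
this idea is not ours. It appears in Remark~1 of \cite{jal}, where it is set
aside as ``brute force,'' and it is used for certain steps and exceptional
cases in the proofs of Theorems~4 and~7 there. We claim no new probabilistic
device over that remark. The simplification is that, together with the fact
about null sets, it makes the rest of those proofs unnecessary, along with
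their connectedness hypothesis. This also settles two matters left open in
\cite{jal}: which heuristics are valid, and whether the Voronoi heuristic
works with the $m$ nearest neighbors rule. We further show that for the
Voronoi heuristic some such waiting is unavoidable, while for the other two a
short counting argument can replace it.

In \secref{sec:prelim} we fix the setting and give the Voronoi example. The
main proof is in \secref{sec:heu:any} and depends only on the definitions; the
rest of \secref{sec:heu} contains supplements. We close in \secref{sec:conc}
with two open problems.

\section{Preliminaries}
\label{sec:prelim}

We follow the notation of \cite{jal}. Let $(X,d)$ be a metric space with a
Borel probability measure $\mu$, let $Y$ be countable, and let the
\emph{true function} $f : X \to Y$ have measurable classes $X_y = f^{-1}(y)$.
Write $B_r(x)$ for the open ball of radius $r$ about $x$. The \emph{support}
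$\supp(\mu)$ consists of the points all of whose balls have positive measure.
A point $x$ is an \emph{$f$-boundary point} iff $\mu(B_r(x) - X_{f(x)}) > 0$
for all $r > 0$.\footnote{In \cite{jal}, $x$ must also lie on the boundary of
  a connected component of a class. This is automatic: every ball about such
  an $x$ leaves $X_{f(x)}$, and hence leaves the component containing $x$.}

Given pool sizes $\kappa : \mathbb{Z}^+ \to \mathbb{Z}^+$ and a
\emph{selection heuristic} $\Phi$, the process $\mathcal{S}(\kappa,\Phi)$
starts from $Z_0 = \emptyset$ and does the following in round $n=1,2,\ldots$:
\begin{enumerate}
\item Draw a \emph{pool} of $\kappa(n)$ \emph{candidates} from $\mu$,
  independently of each other and of the past. Repetitions are allowed.
\item Let the \emph{sample} $z_n$ be a candidate $s$ of largest \emph{score}
  $\Phi(s,Z_{n-1})$, chosen uniformly among the tied draws, and put
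  $Z_n = Z_{n-1} \cup \{z_n\}$.
\end{enumerate}
The \emph{prediction} $\zeta_n(x)$ is the value of $f$ at a point of $Z_n$
nearest to $x$; ties here may be broken in any way. We call $\kappa$
\emph{admissible} iff it satisfies the hypothesis used throughout \cite{jal}:
\begin{equation*}
  \sum_{n=1}^\infty \rho^{\kappa(n)} = \infty
  \quad \textrm{for every } 0 < \rho \leq 1 \textrm{.}
\end{equation*}

The main proof does not need the three heuristics of \cite{jal}, but the
supplements do. The \emph{distance heuristic} is $\Phi(x,S) = d(x,S)$.
The \emph{non-modal count} is the size of a neighbor set $V_S(x) \subseteq S$
minus the frequency of its most common label, and is zero for $x \in S$.
In one version $V_S(x)$ consists of $K \geq 2$ points of $S$ nearest to $x$,
with ties resolved to maximize the score (we take all of $S$ if $|S|<K$). In
the other it consists of the \emph{Voronoi neighbors} of $x$: those $v \in S$
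such that $d(x,c) < d(v,c) = d(c,S)$ for some $c \in X$.

As in \cite{jal}, convergence \emph{in measure} will mean pointwise convergence
outside a $\mu$-null set. We also recall the \emph{Lindel\"of property}: in a
separable metric space, a union of open sets is the union of countably many of
them.

\subsection{Large pools may prevent convergence}
\label{sec:prelim:fail}

Admissibility says that pools confined to a small set keep occurring. One might
hope that a finer analysis of the Voronoi heuristic could do without such
pools. We show that it cannot: for \emph{every} inadmissible $\kappa$, the
heuristic fails on an example in the Euclidean plane.

Suppose $\sum_n \rho^{\kappa(n)} < \infty$ with $0<\rho<1$. In
$X = \mathbb{R}^2$ let
\begin{equation*}
  u = (0,1), \qquad v = (0,-1), \qquad x = (0,-2), \qquad
  I = [-1,1] \times \{0\} \textrm{.}
\end{equation*}
Give each of $u,v,x$ mass $\rho/3$, spread the remaining mass uniformly on $I$,
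and let $f$ be the indicator function of $\{u,x\}$. The $f$-boundary is empty.
Consider a finite $S$ with $\{u,v\} \subseteq S \subseteq I \cup \{u,v\}$.

Every $q = (t,0) \in I - S$ has positive score. Indeed, take
$0 < \eta < \min(1,d(q,S)^2)$, and put $h = (1+t^2-\eta)/2 > 0$ and
$c = (t,h)$. Then $d(q,c)^2 = h^2$ and $d(u,c)^2 = h^2+\eta$. Moreover
$d(v,c) > d(u,c)$, and $d(s,c)^2 = h^2 + d(s,q)^2 > h^2 + \eta$ for
$s \in S \cap I$. Thus $u \in V_S(q)$. By reflection $v \in V_S(q)$, and these
two neighbors have different labels.

The three atoms have score zero. For $u$ and $v$ this holds because they lie in
$S$. As for $x$, any $c$ with $d(u,c) \leq d(v,c)$ lies in the closed upper
half-plane, where $d(u,c) < d(x,c)$. So $u \notin V_S(x)$, and all the Voronoi
neighbors of $x$ have label $0$.

Now with probability
\begin{equation*}
  (\rho/3)^{\kappa(1)+\kappa(2)}
  \prod_{n=3}^\infty \left(1-\rho^{\kappa(n)}\right) > 0
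\end{equation*}
the first pool consists of copies of $u$, the second of copies of $v$, and
every later pool meets $I$. The candidates in $I$ are almost surely distinct,
so by induction every later sample lies in $I$. Then
$\zeta_n(x) = f(v) \neq f(x)$ for all $n \geq 2$. However many candidates land
on $x$, one candidate in $I$ overrules them.

\section{Selective sampling heuristics}
\label{sec:heu}

We first treat all heuristics at once, and then return to the two for which
more can be said.

\subsection{Arbitrary heuristics}
\label{sec:heu:any}

\begin{thm}
  \label{thm:main}
  Consider $\mathcal{S}(\kappa,\Phi)$ with $\kappa$ admissible and $\Phi$
  arbitrary. For each $x \in \supp(\mu)$ off the $f$-boundary,
  $\zeta_n(x) \to f(x)$ with probability one.
\end{thm}

\begin{proof}
  Let $A \subseteq X$ be measurable. If $\mu(A)=0$, then almost surely no
  sample lies in $A$, since none of the countably many candidates does.
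  If $\mu(A)>0$, then almost surely some sample lies in $A$, since some whole
  pool does: the probability that none of the first $N$ pools lies in $A$ is
  \begin{equation}
    \label{eq:hit}
    \prod_{n=1}^N \left( 1-\mu(A)^{\kappa(n)} \right)
    \leq \exp\left( -\sum_{n=1}^N \mu(A)^{\kappa(n)} \right)
    \longrightarrow 0 \textrm{.}
  \end{equation}

  By hypothesis there is a ball $B$ about $x$ with $\mu(B)>0$ and
  $\mu(B - X_{f(x)})=0$. So almost surely the samples meet $B$ and miss
  $B - X_{f(x)}$. From the first sample in $B$ onward, every nearest neighbor
  of $x$ lies in $B$, and therefore has label $f(x)$.
\end{proof}

\begin{rem}
  Theorem~1 of \cite{jal} is the case of the distance heuristic. Theorems~4
  and~7 there are the cases of the two non-modal counts, with $x$ assumed to
  lie in an \emph{$f$-contiguous component} of positive measure. Such a
  component is by definition a maximal connected subset of one class that lies
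  in $\supp(\mu)$ and avoids the $f$-boundary. Hence \thmref{thm:main}
  contains all three results.
\end{rem}

\begin{rem}
  The proof is quantitative: with $A=B$, the product in \eqref{eq:hit} bounds
  the probability of any error at $x$ from round $N$ onward.
\end{rem}

The exceptional event in \thmref{thm:main} depends on $x$. Applying the same
two facts to countably many balls removes this dependence and yields the three
corollaries of \cite{jal}, with no assumption about components.

\begin{cor}
  With $\kappa$ admissible and $\Phi$ arbitrary, almost surely
  $\zeta_n(x) \to f(x)$ for all $x \in \supp(\mu)$ off the $f$-boundary
  simultaneously. If moreover $X$ is separable and the $f$-boundary is null,
  then almost surely $\zeta_n \to f$ in measure.
\end{cor}

\begin{proof}
  An $\epsilon$-separated subset of $\supp(\mu)$ is countable, because the
  $\epsilon/2$-balls about its points are disjoint and have positive measure.
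  The union of maximal such subsets for $\epsilon = 1, 1/2, 1/3, \ldots$ is
  therefore countable and dense in $\supp(\mu)$. Let $\mathcal{B}$ be the
  family of balls of rational radius centered in this set. As in the proof of
  \thmref{thm:main}, almost surely the samples meet every $B \in \mathcal{B}$
  and miss every null set of the form $B - X_y$ with $B \in \mathcal{B}$ and
  $y \in Y$.

  Fix such an outcome and any $x \in \supp(\mu)$ off the $f$-boundary. Every
  ball about $x$ contains a member of $\mathcal{B}$ that contains $x$. Hence
  \begin{equation}
    \label{eq:local}
    d(x,Z_n) \to 0 \textrm{, and all samples in some neighborhood of $x$
      have label $f(x)$.}
  \end{equation}
  This gives $\zeta_n(x) \to f(x)$. Finally, $X - \supp(\mu)$ is a union of
  null open balls, so it is null by the Lindel\"of property when $X$ is
  separable.
\end{proof}

\subsection{Distance and $K$-nearest neighbors}
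\label{sec:heu:one}

The longer proofs in \cite{jal} are meant in part to show that one well-placed
candidate can suffice. For two of the heuristics this too has a short proof,
which needs divergence for only one value of $\rho$. It covers, for example,
the inadmissible sizes $\kappa(n) = \lceil \log_2(n+1) \rceil$. We borrow from
Dasgupta and So~\cite{dasgupta-so-23,dasgupta-so-24} the device of covering
most of the space by finitely many ``mutually-labeling'' balls.

\begin{prp}
  \label{prp:one}
  Suppose $X$ is separable and $\sum_n \rho^{\kappa(n)} = \infty$ for some
  $0<\rho<1$. Then the conclusion of \thmref{thm:main} holds if either
  \begin{enumerate}
  \item[(a)] $\Phi$ is the distance heuristic; or
  \item[(b)] $\Phi$ is the non-modal count over $K$-nearest neighbors, and the
    $f$-boundary is null.
  \end{enumerate}
\end{prp}

\begin{proof}
  Choose $r>0$ with $\mu(B_r(x) - X_{f(x)})=0$. The samples almost surely miss
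  a given null set whatever $\kappa$ may be, so it suffices to place a sample
  in $B_r(x)$. Since the candidates are iid, we may break ties in favor of the
  earliest draw without changing the law of the samples.

  Call round $n$ \emph{high} if $\Phi(z_n,Z_{n-1})$ is at least $r/2$ in
  case~(a), or positive in case~(b). By the Lindel\"of property, almost all of
  $X$ is covered by countably many balls $B_\delta(p)$, where $\delta = r/4$ in
  case~(a), and $\mu(B_{3\delta}(p) - X_{f(p)})=0$ in case~(b). Almost surely
  each of these balls receives the sample in only finitely many high rounds.
  In case~(a), once the ball holds one sample, all its points score below
  $r/2$. In case~(b), a high round always selects a new point. Once the ball
  holds $K$ distinct samples, the $K$-nearest neighbors of any of its points
  lie in $B_{3\delta}(p)$ and have label $f(p)$, so all its points score zero.

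  Take a finite union $C$ of these balls with $\mu(C) \geq \rho$ and
  $\beta = \mu(C \cap B_{r/2}(x)) > 0$. Let $E_n$ be the event that pool $n$
  lies in $C$ and its first candidate lies in $B_{r/2}(x)$. These events are
  independent, and $\Pr[E_n] \geq \beta\rho^{\kappa(n)}$. By the Second
  Borel-Cantelli Lemma, independent events whose probabilities have infinite
  sum almost surely occur infinitely often. So almost surely some $E_n$ occurs
  in a round that is not high. In case~(a), the first candidate is then at
  distance less than $r/2$ from an earlier sample, which must lie in $B_r(x)$.
  In case~(b), all the candidates score zero, and the first is selected.
\end{proof}

By \secref{sec:prelim:fail}, the same statement is false for Voronoi neighbors.

\subsection{The $m$ nearest neighbors rule}
\label{sec:heu:mNNR}

Fix $m>1$. The rule in \S3.3 of \cite{jal} predicts $f(x)$ if $x \in Z_n$, and
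otherwise a most common label among $m$ points of $Z_n$ nearest to $x$.
\thmref{thm:main} and its corollary hold for this rule too. If $x$ is ever
sampled, the prediction is correct from then on. If not, \eqref{eq:local}
shows that every ball about $x$ receives infinitely many distinct samples, so
eventually the $m$ nearest all have label $f(x)$. In particular this covers the
Voronoi heuristic, which the argument of \cite{jal} did not reach.

\section{Conclusion}
\label{sec:conc}

With admissible pool sizes, the nearest neighbor rule converges however the
sample is picked from its pool. The three theorems of \cite{jal} thus share
one short proof (\secref{sec:heu:any}), which also handles the $m$ nearest
neighbors rule (\secref{sec:heu:mNNR}). Admissibility is necessary for the
Voronoi theorem (\secref{sec:prelim:fail}), but can be relaxed for the other
two heuristics under the hypotheses of \prpref{prp:one}.

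Two questions remain in which the heuristic must play a real part.
\begin{enumerate}
\item The bound \eqref{eq:hit} is best when $\kappa(n)=1$, so it does not
  explain the advantage of selection seen in the experiments of \cite{jal}.
  Under what conditions does the non-modal count converge faster than iid
  sampling?
\item The example of \secref{sec:prelim:fail} uses a singular measure. How fast
  may the pools grow when $\mu$ is uniform on a cube and the $f$-boundary is
  smooth?
\end{enumerate}

\begin{thebibliography}{9}

\bibitem{cover-hart}
T.~M. Cover and P.~E. Hart.
\newblock Nearest neighbor pattern classification.
\newblock \emph{IEEE Transactions on Information Theory}, 13(1):21--27, 1967.

\bibitem{dasgupta}
S.~Dasgupta.
\newblock Consistency of nearest neighbor classification under selective
  sampling.
\newblock In \emph{Proceedings of the 25th Annual Conference on Learning
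  Theory}, PMLR 23:18.1--18.15, 2012.

\bibitem{dasgupta-so-23}
S.~Dasgupta and G.~So.
\newblock Online nearest neighbor classification.
\newblock arXiv:2307.01170, 2023.

\bibitem{dasgupta-so-24}
S.~Dasgupta and G.~So.
\newblock Online consistency of the nearest neighbor rule.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2024.
\newblock arXiv:2410.23644.

\bibitem{jal}
S.~N. Joseph, S.~O. Abu Bakr, and G.~Lugo.
\newblock Convergence of nearest neighbor pattern classification with selective
  sampling.
\newblock arXiv:1309.1761, 2013.

\end{thebibliography}

\end{document}
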